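# A Short Proof of Logarithmic Regret for Density Estimation in Nonstationary Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the main theorem of Gokcesu and Kozat: a sequential density estimator can compete, with regret $O(C\log T)$, against every exponential-family source that has $C$ stationary segments in $T$ rounds. We keep their estimator, their data dependent quantities and all of their constants. The proof has two steps. Inside a segment, we complete one square. Across segments, we follow one weight and use the fact that it cannot exceed one. No mixture over switching strategies is constructed, and no theorem on expert advice is needed. We then show that, for worst-case constants, the first step can be bypassed. A uniform prior, with no gradient updates and no search over learning rates, gives a smaller bound by a volume argument.**

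***Index Terms*—Density estimation, exponential family, individual sequences, log-loss, switching regret.**

## I. Introduction

### A. Preliminaries

We consider sequential density estimation, where a density must be announced at each time $t$ before the sample $x_t$ is revealed. This is the first stage of many anomaly detectors, which flag the samples of low estimated density. Since normal behavior may change, the estimator is compared with a source whose parameter is constant on each of $C$ unknown time segments.

For exponential families, Gokcesu and Kozat [1, Theorem 3 and Corollary 2] prove the log-loss regret bound

$$
R\le C\left(\Big(2+\frac DH\Big)\log\frac TC+1+\frac DH+\log N\right). \tag{1}
$$

Here $D$ measures the squared gradients, $H$ is a curvature constant, and $N$ is the number of learning rates tried. The estimator knows neither $C$ nor $T$. We reprove this result in its finer form, which depends on the individual segments. We do not revisit the separate thresholding stage of [1], or the lower bound that [1] quotes from Merhav [2].

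### B. Prior Art and Comparisons

The proof in [1] follows the transition path method of Willems [3], of which general versions appear in [4]–[7]. One writes the cumulative loss in terms of a total weight, identifies this weight with a mixture over $2^{T-1}$ strategies, computes their prior probabilities, and discards all terms but one. In [1], a second mixture theorem handles the learning rate.

Another method bounds the regret on every interval and sums over the segments [8], [9]; see [10] for a recent use. It is brief, but it charges each segment according to its position in time. It therefore does not directly give the bound of [1], which charges only for the lengths (see Remark 2).

Closest to our argument is the analysis of Fixed Share by Herbster and Warmuth [11], particularly in the normalized form of [12], [13]. The idea of following the weight of the competitor is theirs. We apply it to a growing pool with age dependent sharing, where it becomes one exact identity per segment. The stationary bound is due to Hazan, Agarwal and Kale [14], and our induction is a rearrangement of the potential argument in [15].

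The estimator of Section V is an instance of Bayesian online changepoint prediction [16], and its volume argument is that of Blum and Kalai [17], also used in [14]. Our addition there is the comparison showing that it dominates (1) for worst-case constants. Thus the tools are classical, and the simplification lies in how little of the usual machinery they leave.

### C. Contributions

1) We prove Theorem 3 and Corollary 2 of [1], for the same estimator and with the same constants, from one square (5) and one identity (9). The strategy space, its prior, and both total weight computations of [1] disappear.

2) We show that the worst-case form of (1) needs neither online convex optimization nor a grid of learning rates. Removing them deletes the term $\log N$ and lowers the coefficient $D/H$ of the logarithm to the dimension $d$.

### D. Organization

Section II fixes the notation. Sections III and IV contain the complete proof, for one segment and for many segments respectively. Section V gives the gradient-free version, and Section VI concludes.

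## II. Problem Description

The observations $x_1,\dots,x_T$ are arbitrary, and logarithms are natural. With respect to a fixed base measure, let

$$
f_\theta(x)=\exp\big(-\langle\theta,\mathcal T(x)\rangle-A(\theta)\big),\qquad \theta\in S,
$$

where $S\subset\mathbb R^d$ is a nonempty closed convex set in the interior of the natural parameter space. Let $\mu_\theta$ and $\Sigma_\theta$ be the mean and covariance of $\mathcal T$ under $f_\theta$. The loss $\ell_t(\theta)=-\log f_\theta(x_t)$ has gradient $\mathcal T(x_t)-\mu_\theta$ and Hessian $\Sigma_\theta$. Hence it is convex, and Taylor's formula gives

$$
\ell_t(\alpha)-\ell_t(\theta)\ge\langle\nabla\ell_t(\theta),\alpha-\theta\rangle+\frac H2\|\alpha-\theta\|^2 \tag{2}
$$

whenever the covariance is at least $HI$ on the line segment from $\theta$ to $\alpha$.

A competitor splits $\{1,\dots,T\}$ into consecutive segments $[a_i,b_i]$ of lengths $t_i$, for $i=1,\dots,C$, and uses $\alpha_i\in S$ on segment $i$. The regret of sequential estimates $g_1,\dots,g_T$ is

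$$
R=\sum_{i=1}^C\sum_{t=a_i}^{b_i}\log\frac{f_{\alpha_i}(x_t)}{g_t(x_t)}.
$$

## III. Stationary Density Estimator

The basic component of [1] is projected gradient descent with a parameter $h>0$ and an initial point $\theta_1\in S$. At its $k$th step it announces $f_{\theta_k}$ and updates

$$
\theta_{k+1}=P_S\Big(\theta_k-\frac{e_k}{hk}\Big),\qquad e_k=\nabla\ell_k(\theta_k), \tag{3}
$$

where $P_S$ is the Euclidean projection onto $S$.

**Theorem 1:** Let $\alpha\in S$ and $H\ge h$, and suppose that (2) holds at $\theta_1,\dots,\theta_n$. Then

$$
\sum_{k=1}^n\big(\ell_k(\theta_k)-\ell_k(\alpha)\big)\le\sum_{k=1}^n\frac{\|e_k\|^2}{2hk}\le\frac{D}{2h}(\log n+1), \tag{4}
$$

where $D=\big(\sum_{k\le n}\|e_k\|^2/k\big)\big/\big(\sum_{k\le n}1/k\big)$.

The proof shows that the slack in the first inequality always dominates a square.

*Proof of Theorem 1:* Let $\Delta_k$ be this slack after $k$ steps. We claim that $\Delta_k\ge\frac{hk}{2}\|\alpha-\theta_{k+1}\|^2$, which holds for $\Delta_0=0$. By induction and (2),

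$$
\begin{aligned}
\Delta_k&=\Delta_{k-1}+\ell_k(\alpha)-\ell_k(\theta_k)+\frac{\|e_k\|^2}{2hk}\\
&\ge\frac{hk}{2}\|\alpha-\theta_k\|^2+\langle e_k,\alpha-\theta_k\rangle+\frac{\|e_k\|^2}{2hk}
=\frac{hk}{2}\Big\|\alpha-\Big(\theta_k-\frac{e_k}{hk}\Big)\Big\|^2 .
\end{aligned} \tag{5}
$$

Projection onto $S$ does not increase the distance to $\alpha$, so the claim follows. The second inequality in (4) uses $\sum_{k\le n}1/k\le\log n+1$. ∎

*Remark 1:* Our hypothesis (2) is exactly the inequality used in [1, eq. (40)]. The statement of [1, Theorem 1] mentions the covariance only at the iterates, and that alone is not enough. Take $f_\theta(x)=\theta e^{-\theta x}$ on $x>0$, with $S=[1,100]$, $\theta_1=h=H=1$, $x_1=0.01$ and $\alpha=100$. Then $\Sigma_{\theta_1}=H$ and $D<1$, but the regret after one round is $\log100-0.99>3$.

## IV. Nonstationary Density Estimator

We now recall the full estimator of [1]. Given $0<H_{\min}\le H_{\max}$, set $N=\lfloor\log_2(H_{\max}/H_{\min})\rfloor+1$ and $h_r=2^{r-1}H_{\min}$ for $r=1,\dots,N$. At every time $\tau$, one copy of (3) is started for each $h_r$ and is run on $x_\tau,x_{\tau+1},\dots$. Its density at time $t$ is $f_t^{\tau,r}$. The copies started together are combined as

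$$
g_t^\tau=\sum_{r=1}^N w_t^{\tau,r}f_t^{\tau,r},\qquad
w_\tau^{\tau,r}=\frac1N,\qquad
w_{t+1}^{\tau,r}=w_t^{\tau,r}\,\frac{f_t^{\tau,r}(x_t)}{g_t^\tau(x_t)}. \tag{6}
$$

The starting times are combined by Algorithm 1.

> **Algorithm 1: Mixing the starting times.**
>
> Set $v_1^1=1$. For $t=1,2,\dots$:
>
> 1. Announce $g_t=\sum_{\tau\le t}v_t^\tau g_t^\tau$ and observe $x_t$.
> 2. Set $p_t^\tau=v_t^\tau\,g_t^\tau(x_t)/g_t(x_t)$ for $\tau\le t$.
> 3. Set
>
> $$
> v_{t+1}^\tau=\frac{t-\tau+1}{t-\tau+2}\,p_t^\tau\quad(\tau\le t),\qquad
> v_{t+1}^{t+1}=\sum_{\tau\le t}\frac{p_t^\tau}{t-\tau+2}. \tag{7}
> $$

In words, an estimator that has seen $n$ samples gives the fraction $1/(n+1)$ of its weight to the newcomer and keeps the rest. The weights therefore always sum to one, and they are the normalized weights of [1, eqs. (20) and (21)].

**Theorem 2 ([1, Theorem 3]):** Run Algorithm 1 with any positive densities $g_t^\tau$. Let $R_i=\sum_{t=a_i}^{b_i}\log\big(f_{\alpha_i}(x_t)/g_t^{a_i}(x_t)\big)$ be the regret on segment $i$ of the estimator started at $a_i$. Then

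$$
R\le\sum_{i=1}^C\log t_i+\sum_{i=1}^{C-1}\log(t_i+1)+\sum_{i=1}^CR_i. \tag{8}
$$

The reason is that whatever the mixture loses against an estimator reappears in that estimator's weight, and a known share of this weight passes to its successor.

*Proof of Theorem 2:* During segment $i$, the weight of the estimator started at $a_i$ is multiplied by its likelihood ratios and by $\frac12\cdot\frac23\cdots\frac{t_i-1}{t_i}=\frac1{t_i}$. That is,

$$
\prod_{t=a_i}^{b_i}\frac{g_t^{a_i}(x_t)}{g_t(x_t)}=t_i\,\frac{p_{b_i}^{a_i}}{v_{a_i}^{a_i}}. \tag{9}
$$

Multiply (9) over $i$. The left side becomes $\exp(R-\sum_iR_i)$. On the right, the first denominator is $1$ and the last numerator $p_T^{a_C}$ is at most $1$. By (7), every other numerator $p_{b_i}^{a_i}$ is at most $t_i+1$ times the next denominator. Taking logarithms gives (8). ∎

**Corollary 1 ([1, Corollary 2]):** Run Algorithm 1 with (6). For each $i$, let $H_i\in[H_{\min},H_{\max}]$, and let $h_{r_i}$ be the grid point in $(H_i/2,H_i]$. Suppose that, on segment $i$, the iterates of the copy $(a_i,r_i)$ satisfy (2) with $\alpha_i$ and $H_i$. Let $D_i$ be the value of $D$ in Theorem 1 for this copy on this segment. Then

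$$
R\le\sum_{i=1}^C\log t_i+\sum_{i=1}^{C-1}\log(t_i+1)+C\log N+\sum_{i=1}^C\frac{D_i}{H_i}(\log t_i+1). \tag{10}
$$

In particular, (1) holds if $D_i\le D$ and $H_i\ge H>0$ for all $i$.

*Proof of Corollary 1:* By (6), the product of $f_t^{a_i,r_i}(x_t)/g_t^{a_i}(x_t)$ over segment $i$ equals $Nw_{b_i+1}^{a_i,r_i}\le N$. Theorem 1 and $2h_{r_i}>H_i$ then give $R_i\le\log N+(D_i/H_i)(\log t_i+1)$, so (8) implies (10). For (1), use $\log(t_i+1)\le\log t_i+1$ and Jensen's inequality $\sum_i\log t_i\le C\log(T/C)$. ∎

This completes the proof of the main result of [1].

*Remark 2:* Suppose that the segments cover only a window $[s,T]$, while the algorithm has been running since time $1$. The only change in the proof is the first denominator, which is now $v_s^s\ge1/s$ by (7). Hence (8) and (10) hold on every window with one extra term $\log s$. The interval method would use $v_{a_i}^{a_i}\ge1/a_i$ on every segment, and pay $\log a_i$ in place of $\log(t_{i-1}+1)$. Cancelling neighboring weights is what preserves the $\log(T/C)$ in (1).

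## V. Gradient-Free Density Estimator

Section III and the grid are needed above because the $D_i$ are defined through the iterates (3). For worst-case constants, we can do without both. Let $S$ be compact, and let $\pi$ be the uniform distribution on $S$ within its affine hull. In place of (6), use

$$
g_t^\tau(x)=\frac{\int f_\theta(x)\prod_{s=\tau}^{t-1}f_\theta(x_s)\,d\pi(\theta)}{\int\prod_{s=\tau}^{t-1}f_\theta(x_s)\,d\pi(\theta)}. \tag{11}
$$

**Theorem 3:** Suppose that $\ell_t(\beta)-\ell_t(\alpha)\le\Lambda$ for all $t\le T$ and $\alpha,\beta\in S$. Then Algorithm 1 with (11) satisfies (8) with $R_i\le d\log t_i+\Lambda$. Consequently,

$$
R\le C\Big((2+d)\log\frac TC+1+\Lambda\Big). \tag{12}
$$

This estimator has no tuning parameter, and the theorem assumes no curvature.

*Proof of Theorem 3:* The set $(1-1/t_i)\alpha_i+S/t_i$ lies in $S$ and has prior probability at least $t_i^{-d}$. On this set, convexity gives $\ell_t(\theta)\le\ell_t(\alpha_i)+\Lambda/t_i$. Hence

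$$
\prod_{t=a_i}^{b_i}g_t^{a_i}(x_t)=\int\prod_{t=a_i}^{b_i}f_\theta(x_t)\,d\pi(\theta)\ge t_i^{-d}e^{-\Lambda}\prod_{t=a_i}^{b_i}f_{\alpha_i}(x_t).
$$

This bounds $R_i$, and (12) follows from (8) as in Corollary 1. ∎

**Corollary 2:** Suppose that $\|\mathcal T(x)-\mu_\theta\|^2\le D$ and $\Sigma_\theta\succeq HI$, with $H>0$, for all $x$ and all $\theta\in S$. Then Algorithm 1 with (11) satisfies (1), and also (10) with $D_i/H_i$ replaced by $D/H$, both without the terms in $\log N$.

*Proof of Corollary 2:* We have $dH\le\operatorname{tr}\Sigma_\theta=\mathbb E_\theta\|\mathcal T-\mu_\theta\|^2\le D$, so $d\le D/H$. The right side of (2) is at least $-D/(2H)$, so we may take $\Lambda=D/(2H)$. Thus $R_i\le(D/H)(\log t_i+\frac12)$. ∎

*Remark 3:* Compactness is no restriction in Corollary 2, since adding (2) to its version with $\alpha$ and $\theta$ exchanged gives $\|\alpha-\theta\|\le2\sqrt D/H$. The improvement can be large. For the Bernoulli family with $S=[-K,K]$, we have $d=1$ and $\Lambda=K$, whereas $D/H\ge e^K/4$. On the other hand, (11) requires integration over $S$, and it does not recover the data dependent $D_i$. The statement at full strength is Corollary 1.

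## VI. Conclusion

We have derived the nonstationary regret bound of Gokcesu and Kozat, with its original estimator and constants, by completing one square and following one weight. The same identity gives a guarantee on every time window. For worst-case constants, the inequality $d\le D/H$ shows that a uniform prior can replace both gradient descent and the search over learning rates, with a smaller bound.

## References

[1] K. Gokcesu and S. S. Kozat, "Online anomaly detection with minimax optimal density estimation in nonstationary environments," *IEEE Trans. Signal Process.*, vol. 66, no. 5, pp. 1213–1227, 2018.

[2] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, no. 6, pp. 1962–1967, 1993.

[3] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, pp. 2210–2217, 1996.

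[4] V. Vovk, "Derandomizing stochastic prediction strategies," *Mach. Learn.*, vol. 35, no. 3, pp. 247–282, 1999.

[5] A. György, T. Linder, and G. Lugosi, "Efficient tracking of large classes of experts," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, pp. 6709–6725, 2012.

[6] W. M. Koolen and S. de Rooij, "Universal codes from switching strategies," arXiv:1311.6536, 2013.

[7] J. Mourtada and O.-A. Maillard, "Efficient tracking of a growing number of experts," in *Proc. Algorithmic Learn. Theory*, 2017.

[8] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," in *Proc. Int. Conf. Mach. Learn.*, 2009.

[9] D. Adamskiy, W. M. Koolen, A. Chernov, and V. Vovk, "A closer look at adaptive regret," *J. Mach. Learn. Res.*, vol. 17, no. 23, pp. 1–21, 2016.

[10] A. Assos, A. Brahmbhatt, and E. Hazan, "Tracking a small set of experts in online convex optimization," arXiv:2610.20416, 2026.

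[11] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, no. 2, pp. 151–178, 1998.

[12] O. Bousquet and M. K. Warmuth, "Tracking a small set of experts by mixing past posteriors," *J. Mach. Learn. Res.*, vol. 3, pp. 363–396, 2002.

[13] N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz, "Mirror descent meets fixed share (and feels no regret)," in *Adv. Neural Inf. Process. Syst.*, 2012.

[14] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, pp. 169–192, 2007.

[15] N. Bansal and A. Gupta, "Potential-function proofs for first-order methods," arXiv:1712.04581, 2017.

[16] R. P. Adams and D. J. C. MacKay, "Bayesian online changepoint detection," arXiv:0710.3742, 2007.

[17] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Mach. Learn.*, vol. 35, no. 3, pp. 193–205, 1999.
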